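# ON THE NUMBER OF RIVAL HYPOTHESES NEEDED TO INFER AN OPTIMAL DESCRIPTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is about a relaxation of the inference problem of Daley [2]. In that problem a scientist receives the first $n$ digits of an infinite binary sequence. She must compute a program which accounts for them and whose length is within a constant of the shortest possible. No effective method does this for every sequence, so let us imagine a less demanding practice.

Instead of committing herself to one law, the scientist publishes a list of rival hypotheses. Some may be false, and some may never produce a prediction. She succeeds if one of them accounts for the data and is nearly as short as possible. (If all of them had to be correct she could keep the shortest, and nothing would be gained.) She can always succeed by listing every program not much longer than the data. How many hypotheses does she really need?

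Daley considers two kinds of description. A *uniform* description, in the sense of Loveland [4], is a program which computes the observed digits and may do anything beyond them. A *monotonic* description, in the sense of Levin [3] (see also Schnorr [7]), is a program to which further bits may be appended without disturbing the digits it has already determined. On strings of length $n$ the two complexities differ by only $O(\log n)$, and [2] treats the two inference problems side by side. We show that our question has very different answers in the two cases. The lists are produced by a total recursive function, with no bound on its running time, and they must succeed on every string.

(a) To come within a constant of the shortest uniform description, lists of size $\Theta(n^2)$ are necessary and sufficient. No hypothesis need ever be withdrawn as the data grow.

(b) To come within a constant of the shortest monotonic description, lists of size $2^{\Theta(n)}$ are necessary and sufficient.

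(c) Let $\ell$ be a non-decreasing recursive function with $C\log n\le \ell(n)\le n$, where $C$ is a sufficiently large constant. With lists of size $2^{\ell(n)}$, the least worst-case excess over the shortest monotonic description is
$$\log\frac{n}{\ell(n)}\pm O(\log\log n).$$

Thus polynomial lists must waste about $\log n$ bits, and lists of size $2^{\sqrt n}$ must still waste half as many.

The closest earlier work is that of Bauwens, Makhlin, Vereshchagin and Zimand [1]. They proved that for plain Kolmogorov complexity quadratic lists give a constant excess, and that this size is optimal. Teutsch [9] and Zimand [11] obtained polynomial lists with constant excess in polynomial time. These results yield polynomial lists with excess $O(\log n)$ for both of Daley's complexities. Exponential lower bounds are known in two other situations. One is when the universal machine is chosen after the permitted excess [1, Theorem 1.2]. The other is when the list is computed from a program rather than from the data (Vereshchagin [10]). In (b) the data themselves are given, and the bound holds for every universal machine and every constant excess. We know of no earlier treatment of lists for uniform or monotonic complexity.

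Section 2 proves (a) by adapting the methods of [1]. The main results are (b) and (c), which need different arguments. Their lower bounds are in Section 3, and the matching upper bound is in Section 4, which ends with some open questions. First we fix our notation.

Strings are binary and logarithms are to base 2. We write $u\sqsubseteq w$ if $u$ is a prefix of $w$, and $x^n$ for the prefix of $x$ of length $n$. The set of infinite extensions of $p$ is $[p]$, and $\lambda$ is the uniform measure.

As in [2], $\{\varphi_i\}$ is a universal programming system indexed by strings. Thus for each partial recursive $F$ there is a total recursive $\tau$ with $\varphi_{\tau(q)}=F(q,\cdot)$ and $|\tau(q)|\le|q|+O(1)$. A *uniform description* of $w$ is a string $p$ with $\varphi_p(m)=w(m)$ for $1\le m\le|w|$. The least length of one is $K(w;|w|)$.

A *monotonic machine* is a recursively enumerable set $V$ of pairs of strings such that, whenever $(p,w),(p',w')\in V$ and $p,p'$ are comparable, so are $w,w'$. We call $p$ a *$V$-description* of $w$ if some $(p',w')\in V$ has $p'\sqsubseteq p$ and $w\sqsubseteq w'$. Fix a machine $U$ which is universal: for each $V$, prefixing some fixed string turns $V$-descriptions into $U$-descriptions. A *monotonic description* is a $U$-description, and $Km(w)$ is the least length of one for $w$. An extension of a monotonic description of $w$ is again one, and incomparable strings have incomparable descriptions.

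We write $H$ for prefix-free complexity. The following facts are standard (see [8]).

**Theorem 1.1.** (a) *There is a constant $c_0$ such that $K(w;|w|)$ and $Km(w)$ are less than $|w|+c_0$ for all $w$. Also $Km(w)\le H(w)+O(1)$.*

(b) *Let the monotonic machines $V_y$ be enumerable uniformly in $y$, and let $p$ be a $V_y$-description of $w$. Then $Km(w)\le|p|+H(y)+O(1)$. If $y\mapsto\bar y$ is a recursive prefix-free code, then $\rho\bar yp$ is a monotonic description of $w$, where $\rho$ does not depend on $y$, $p$ or $w$.*

A *list device* is a total recursive function $L$ whose values are explicitly given finite sets of strings. A *partial list device* is a partial recursive function of the same kind. Put
$$N_L(n)=\max\{\#L(w): |w|\le n\},$$
$$d_L(w)=\min\{|p| : p\in L(w)\text{ is a uniform description of }w\}-K(w;|w|),$$
$$dm_L(w)=\min\{|p| : p\in L(w)\text{ is a monotonic description of }w\}-Km(w),$$
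where $\min\emptyset=\infty$. The last two quantities are the uniform and the monotonic *excess* of $L$ on $w$.

## 2. Lists of uniform descriptions

A uniform description has to serve for strings of many lengths at once. We therefore attach a few candidate names to each prefix of the data, and let all extensions inherit them. The use of random names goes back to Muchnik [5]. The greedy assignment of names, with rejected requests passed to a lower level, is taken from [6] and [1].

**Lemma 2.1.** *Uniformly in $j\ge0$, one can recursively assign to each string $u$ a set $h_j(u)$ of at most ten strings of length $j+3$, so that $\#\bigcup_{u\in X}h_j(u)>2^{j+2}$ for every prefix-closed set $X$ of $2^j$ strings.*

**Proof.** Only strings of length less than $2^j$ matter. Give each of them ten independent random labels. There are at most $4^{2^j}$ sets $X$, and fewer than $2^{8\cdot2^j}$ sets consisting of half the labels. The labels of a given $X$ all fall in a given half with probability $2^{-10\cdot2^j}$. So a suitable assignment exists, and it can be found by search. □

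**Theorem 2.1.** (a) *There is a list device $L$ such that $d_L$ is bounded, $N_L(n)=O(n^2)$, and $u\sqsubseteq w$ implies $L(u)\subseteq L(w)$.*

(b) *Every list device $L$ with $d_L$ bounded has $N_L(n)=\Omega(n^2)$.*

**Proof.** (a) Put $R_j(w)=\bigcup_{u\sqsubseteq w}h_j(u)$, and call strings of length $j+3$ *names of level $j$*. Enumerate the prefix-closed sets $W_k=\{w:K(w;|w|)<k\}$ simultaneously, prefixes first.

Divide each $W_k$ into chains in the usual way. A new string joins the chain of its parent if the parent is at present the last element of that chain. Otherwise it starts a new chain. The last elements are pairwise incomparable, so $W_k$ has fewer than $2^k$ chains.

A name in use has a *head*, which is fixed, and a *tip*, which extends the head and may grow. When $w$ is put into a chain of $W_k$, we apply the first of the following rules that fits.

1. If the chain has a name, extend the tip of that name to $w$.
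2. If $w$ is the head of a name of level at most $k$, do nothing.
3. Issue a request for $w$ at level $k$.

A request at level $j$ takes an unused name from $R_j(w)$ if there is one. This becomes the name of the chain, with head and tip $w$. If there is none, the request is passed to level $j-1$.

We claim that each level $j$ passes on fewer than $2^j$ requests. In particular level 0 passes on none, so every request is served. Consider the first violation, say at level $j$. That level has received fewer than $2^j+2^{j+1}$ requests, so fewer than $2^{j+2}$ of its names are in use. The requests reaching it concern distinct strings: an earlier request for $w$ was served at a level at most $j$, and rule 2 then prevents another from reaching level $j$. The prefixes of the $2^j$ rejected strings include a prefix-closed set of size $2^j$, all of whose $h_j$-labels are in use. This contradicts Lemma 2.1.

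Let $F(q,m)$ be the $m$th digit of the tip of $q$, once the tip is that long, and let $\tau$ be the corresponding translation. Define
$$L(w)=\{\tau(q): q\in R_j(w),\ j\le|w|+c_0\}.$$
These lists have quadratic size and increase with $w$. Take $k=K(w;|w|)+1$. After $w$ enters $W_k$, some name $q$ of a level $j\le k$ has $w$ between its head and its tip. Then $q\in R_j(w)$, and $\tau(q)$ is a uniform description of $w$ of length at most $k+O(1)$.

(b) This is a version of the expansion bound behind [1, Theorem 1.4]. Let $a$ be a large constant and $n$ a large power of 2. Suppose that $N_L(n)\le n^2/(16(a+3)^2)$. By averaging, there is a $k\in[n/4,n/2)$ for which the lists of the $n$-bit strings contain, on average, at most $n/(4(a+3))$ members with length in $[k-2,k+a]$.

Select each string with length in this range independently, with probability $2^{-a-3}$. By convexity, the expected number of $n$-bit strings whose listed members in this range are all selected is at least $2^{3n/4}$. By the Chernoff bound, fewer than $2^{k-1}$ strings are selected, except with probability $2^{-n}$. Hence there is a family of $2^k$ strings of length $n$ whose lists together contain fewer than $2^{k-1}+2^{k-2}$ members of length at most $k+a$.

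Some member of such a family has no listed description of length at most $k+a$. But $k$ determines $n$, so the first such family can be found from $k$ and $a$. Its members therefore have complexity at most $k+2\log a+O(1)$. For large $a$ this contradicts the bound on $d_L$. Since $N_L$ is non-decreasing, the bound for powers of 2 gives the result. □

## 3. Lower bounds for monotonic descriptions

We first describe the idea. The data will be nodes of a tree which keeps a random half of the children of each node. A machine that knows the tree describes a node by saying which child to take at each step, and these descriptions extend one another along every path.

The lists are fixed before the tree is chosen. If they contain equally economical descriptions, those must also be nested many times over, since otherwise there is no room for them. But a random half of the children leaves a constant part of the space above a description unused, much as randomly thrown balls leave some bins empty. Each nesting will therefore cost a constant factor in a potential whose initial value is roughly the size of the lists.

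**Lemma 3.1.** *There are positive integers $A$ and $c_1$ with the following property. Let $c\ge1$, $k\ge0$, $\Lambda\ge2$ and $m\ge A2^c\log\Lambda$ be integers. Put*
$$b=3(c+c_1),\qquad D=2^b,\qquad \Sigma=\{0,1\}^{b+1}.$$
*Suppose that each $v\in\Sigma^j$, $0\le j<m$, is given a set $L(v)$ of at most $\Lambda$ strings of length $jb+k$. Then there is a tree $T\subseteq\Sigma^{<m}$, with exactly $D$ children at each node of depth less than $m-1$, for which the following holds. Whenever strings $p(v)\in L(v)$ are chosen for all $v\in T$, and incomparable nodes receive incomparable strings,*
$$\lambda\Big(\bigcup_{v\in T}[p(v)]\Big)>2^{c-k}.$$

**Proof.** Put $\varepsilon=2^{-c}$, $\alpha=2^{c-k}$ and $\eta=D^{-1/3}=2^{-c_1}\varepsilon$. Also put
$$\beta=3^{-32}/4,\qquad \kappa=\beta/16,\qquad \delta=(16+256/\beta^2)\,\eta .$$
Choose the absolute constant $c_1$ so large that
$$D\ge64,\qquad 2\eta/\varepsilon\le\beta/2,\qquad \delta\le\kappa\varepsilon/4. \tag{3.1}$$

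*Step 1: the potential.* For each $v\in\Sigma^{<m-1}$ choose independently a uniformly random set $S_v$ of $D$ of the $2D$ letters of $\Sigma$. Let $T_u$ consist of the nodes reached from $u$, including $u$, by steps $v\to va$ with $a\in S_v$. Let $T$ be the tree obtained from the root.

For $v$ of depth $j$ and $p$ of length $jb+k$, we define $\Phi(v,p)\ge0$ by downward induction on $j$. It will depend only on the sets $S_{v'}$ with $v'\sqsupseteq v$. At depth $m-1$, let $\Phi(v,p)=\mathbf 1_{L(v)}(p)$. At smaller depths, let
$$\mu_a=\frac1D\sum_{r\in\{0,1\}^b}\Phi(va,pr)\quad(a\in\Sigma),\qquad
\Phi(v,p)=\mathbf 1_{L(v)}(p)+\theta\sum_{a\in S_v}\mu_a. \tag{3.2}$$
Here $\theta=2$ if the pair $(v,p)$ is *exceptional*, as defined below, and $\theta=1$ otherwise.

Hold the sets $S_v$ fixed and let $\omega$ be a uniformly distributed infinite sequence. Since $\theta\ge1$, for each node $u$ the process
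$$M_u(i)=\sum_{v'\in T_u\cap\Sigma^i}\Phi(v',\omega^{ib+k}),\qquad \operatorname{depth}(u)\le i<m,$$
is a non-negative supermartingale.

Now fix $(v,p)$, with $v$ of depth $j<m-1$, and let $P$ be $\lambda$ conditioned on $[p]$. Under $P$, the mean of $M_{va}(j+1)$ is $\mu_a$. Call the $\eta D$ letters with the largest values $\mu_a$ *heavy*, breaking ties in a fixed way, and call the others *light*. Let $\mu^*$ be the least value of a heavy letter, and put
$$\tilde\mu_a=\min(\mu_a,\mu^*),\qquad \sigma=\sum_{a\in\Sigma}\tilde\mu_a\ \ge\ \eta D\mu^* .$$
For light $a$, let $Q_a=\{\omega\in[p]:\max_iM_{va}(i)>\sigma/16\}$. The maximal inequality gives $P(Q_a)\le16\mu_a/\sigma$ when $\sigma>0$, and $Q_a$ is empty when $\sigma=0$. In either case
$$P(Q_a)\le\frac{16}{\eta D},\qquad \sum_{a\text{ light}}P(Q_a)\le16. \tag{3.3}$$
None of these objects depends on $S_v$. Put
$$f_1=\sum_{a\in S_v}\tilde\mu_a,\qquad f_2=1-P\Big(\bigcup_{a\in S_v,\ a\text{ light}}Q_a\Big).$$
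The pair $(v,p)$ is exceptional if $f_1<\sigma/4$ or $f_2<\beta$. This completes the definition of $\Phi$.

*Step 2: the choice of $T$.* Condition on all the sets other than $S_v$. We claim that $(v,p)$ is exceptional with probability at most $\delta$.

The mean of $f_1$ is $\sigma/2$. By (3.3), the points lying in at most 32 of the sets $Q_a$ have $P$-measure at least $1/2$. Since $D\ge64$, the set $S_v$ avoids any given 32 letters with probability at least $3^{-32}$. Hence the mean of $f_2$ is at least $2\beta$.

If a function of a random $D$-element subset changes by at most $\Delta$ when one element is exchanged, then its variance is at most $D\Delta^2$. Indeed, exposing the elements one at a time gives a martingale with $D$ differences, each bounded by $\Delta$. We may take $\Delta=\sigma/(\eta D)$ for $f_1$ and $\Delta=16/(\eta D)$ for $f_2$. As $D=\eta^{-3}$, the variances are at most $\eta\sigma^2$ and $256\eta$. Chebyshev's inequality proves the claim.

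It follows that the conditional mean of $\theta\sum_{a\in S_v}\mu_a$ is at most $(\frac12+\delta)\sum_{a\in\Sigma}\mu_a$. Put
$$z_j=2^{-j}\sum_{v\in\Sigma^j}2^{-jb-k}\sum_p\mathbf E\,\Phi(v,p),\qquad z_m=0.$$
Then (3.2) gives $z_j\le2^{-k}\Lambda+(1+2\delta)z_{j+1}$. Since $2^{-k}=\alpha\varepsilon$, we may fix the sets $S_v$ so that
$$\int M_{\mathrm{root}}(0)\,d\lambda\le\alpha W,\qquad\text{where } W=\varepsilon m\Lambda\exp(2\delta m)\ge1. \tag{3.4}$$
This fixes $T$.

*Step 3: there are many nestings.* Suppose that strings $p(v)$ are chosen as in the statement, but that their cylinders cover measure at most $\alpha$. For $u\in T$, put $G_u=\bigcup_{v\in T_u}[p(v)]$. These sets are disjoint for incomparable nodes.

Delete every node $u$ with $\lambda(G_u)>2\alpha D^{-\operatorname{depth}(u)}$, together with its descendants. The minimal deleted nodes satisfy $\sum D^{-\operatorname{depth}(u)}\le1/2$. So the remaining tree $T'$ has at least $D^j/2$ nodes at each depth $j$.

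Say that $\omega$ *visits* $v$ if $v\in T'$ and $\omega\in[p(v)]$. The nodes visited by $\omega$ form a chain; let $\nu(\omega)$ be their number. At depth $j$ we have $\lambda([p(v)])=\alpha\varepsilon D^{-j}$, and therefore
$$\int\nu\,d\lambda\ge\alpha\varepsilon m/2. \tag{3.5}$$

*Step 4: each nesting loses potential.* Fix $v\in T'$, of depth $j$, and write $p=p(v)$ and $\Phi=\Phi(v,p)$. Note that $\Phi\ge1$. For $\omega\in[p]$, let $X(\omega)=\Phi(v',p(v'))$, where $v'$ is the next node visited after $v$. Let $X(\omega)=0$ if there is no such node. We claim that
$$\int\sqrt X\,dP\le(1-\kappa)\sqrt\Phi. \tag{3.6}$$

We may assume $j<m-1$. The depth $i$ of the next visit is a stopping time, and $X\le M_{va}(i)$ for the letter $a\in S_v$ with $va\sqsubseteq v'$. Optional stopping gives
$$\int X\,dP\le\sum_{a\in S_v}\mu_a\le\Phi/\theta .$$
If $(v,p)$ is exceptional, then $\theta=2$ and (3.6) follows from Jensen's inequality.

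Otherwise $\Phi\ge f_1\ge\sigma/4$ and $f_2\ge\beta$. If $v'$ lies above a light letter $a$ and $\omega\notin Q_a$, then $X\le\sigma/16\le\Phi/4$. If $v'$ lies above a heavy letter $a$, then $va\in T'$ and $\omega\in G_{va}$. By (3.1), the $P$-probability of the latter event is at most
$$\eta D\cdot\frac{2\alpha D^{-j-1}}{\alpha\varepsilon D^{-j}}=\frac{2\eta}{\varepsilon}\le\frac\beta2.$$
Thus $Y=X/\Phi$ has mean at most 1, and $P(Y\le1/4)\ge\beta/2$. The identity
$$\sqrt Y=\tfrac12(1+Y)-\tfrac12(1-\sqrt Y)^2$$
now shows that the mean of $\sqrt Y$ is at most $1-\beta/16$. This is (3.6).

*Step 5: the contradiction.* Let $X_i(\omega)=\Phi(v,p(v))$ if $v$ is the $i$th node visited by $\omega$, and let $X_i(\omega)=0$ if $\nu(\omega)<i$. Optional stopping and (3.4) give $\int X_1\,d\lambda\le\alpha W$. As $X_1$ vanishes outside a set of measure at most $\alpha$, the Cauchy–Schwarz inequality gives $\int\sqrt{X_1}\,d\lambda\le\alpha\sqrt W$.

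The set on which a given $v$ is the $i$th node visited is either empty or all of $[p(v)]$. So (3.6) can be iterated. Since $X_i\ge1$ whenever $\nu\ge i$, we obtain
$$\lambda(\nu\ge i)\le\alpha\min\{1,(1-\kappa)^{i-1}\sqrt W\}.$$
Summing over $i$ and comparing with (3.5),
$$\frac{\varepsilon m}2\le1+\frac1\kappa+\frac{\ln W}{2\kappa}
=1+\frac1\kappa+\frac{\ln(\varepsilon m)+\ln\Lambda}{2\kappa}+\frac{\delta m}\kappa .$$
By (3.1) the last term is at most $\varepsilon m/4$. But $\varepsilon m\ge A\log\Lambda\ge A$, so the inequality is false if the absolute constant $A$ is large enough. □

We next use the lemma to construct one string which defeats all short total programs at once. Starting afresh whenever another program turns out to be total is a familiar device in work on total conditional complexity (compare [10, Theorem 4]). Here the $\varphi_i$ are regarded as functions on strings.

**Theorem 3.1.** *There is a constant $B$ such that, for every string $z$ and all integers $c,\ell\ge1$, there is a string $w\sqsupseteq z$ of length at most $|z|+Bc2^c\ell$ with the following property. If $|i|\le\ell$, the function $\varphi_i$ is defined on all extensions of $z$, and $\varphi_i(w)$ is a monotonic description of $w$, then*
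$$|\varphi_i(w)|\ge Km(w)+c-H(z,c,\ell)-B.$$

**Proof.** We use Lemma 3.1 with $\Lambda=2^{\ell+1}$, $m=A2^c(\ell+1)$ and $k=\ell+1+c$. Let $I$ be the set of $i$ with $|i|\le\ell$ such that $\varphi_i$ is defined on all the strings $ztv$, where $t\in\{0,1\}^{\ell+2}$ and $v\in\Sigma^{<m}$. This set is enumerable and has fewer than $2^{\ell+1}$ elements. While enumerating $I$ and $U$, we construct a monotonic machine $V$ in rounds, one for each $t$ in turn.

*Round $t$.* For $v$ of depth $j$, form $L(v)$ as follows. Take the values $\varphi_i(ztv)$ of length at most $jb+k$, for those $i$ already enumerated in $I$, and pad them with zeros to that length. Find by exhaustive search a tree $T$ as in Lemma 3.1. Number the children of each node of $T$ by the $b$-bit strings. Put $(tr_1\cdots r_j,\ ztv)$ into $V$ whenever $v$ is reached from the root by the choices $r_1,\dots,r_j$.

Now wait until, for every $v\in T$, some $i$ has appeared in $I$ for which $\varphi_i(ztv)$ has been seen to be a monotonic description of $ztv$ of length at most $b\cdot\operatorname{depth}(v)+k$. Then end the round.

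Suppose that every round ends. In more than $2^{\ell+1}$ of them no new element of $I$ appears. In each such round the padded descriptions are a choice of the kind considered in Lemma 3.1. Hence the sequences having a prefix which describes $zt$ form a set of measure greater than $2^{c-k}=2^{-\ell-1}$. These sets are disjoint for distinct $t$, so their total measure exceeds 1, which is absurd.

Thus some round $t$ never ends. Its tree has a node $v$, of depth $j$ say, such that no $i\in I$ maps $w=ztv$ to a description of $w$ of length at most $jb+\ell+1+c$. On the other hand, $V$ is enumerable uniformly in $(z,c,\ell)$, so
$$Km(w)\le\ell+2+jb+H(z,c,\ell)+O(1).$$
Finally, $|w|\le|z|+\ell+2+m(b+1)=|z|+O(c2^c\ell)$. □

The next theorem extracts the consequence for lists. We allow partial devices, since [2] also considers partial inference procedures.

**Theorem 3.2.** *Let $L$ be a partial list device defined on all extensions of a string $z$. There is a constant $C$ with the following property. Suppose that $\ell\ge1$, that $\#L(w)\le2^\ell$ for all $w\sqsupseteq z$ with $|w|\le n$, and that $r=\log(n/\ell)\ge C$. Then some $w\sqsupseteq z$ with $|w|\le n$ has*
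$$dm_L(w)\ge r-3\log r-C.$$

**Proof.** Let $g(n)$ be the least positive integer such that $\#L(w)\le2^{g(n)}$ for all $w\sqsupseteq z$ with $|w|\le n$. This function is recursive and non-decreasing.

For $1\le j\le2^h$, consider the function which returns the $j$th member of $L(w)$, or the empty string if there is none. It is defined on all extensions of $z$ and has a program of length at most $h+a$, where $a$ is a constant. Let $\ell_c$ be the least positive integer $h$, if there is one, such that
$$g(|z|+Bc2^ch)+a\le h. \tag{3.7}$$
Since $\ell_c$ is a partial recursive function of $c$, we have $H(z,c,\ell_c)\le2\log c+O(1)$.

Given $n$ and $\ell$, take $c=\lfloor r-\log r-C'\rfloor$. If $C'$ and then $C$ are large enough, we have $c\ge1$ and $|z|+Bc2^c(g(n)+a)\le n$. Hence $h=g(n)+a$ satisfies (3.7). So $\ell_c$ exists and is at most $g(n)+a$.

Theorem 3.1, applied to $z$, $c$ and $\ell_c$, now gives a string $w$ of length at most $n$. By (3.7), every member of $L(w)$ is produced by one of the programs covered by that theorem. Thus $dm_L(w)\ge c-2\log c-O(1)\ge r-3\log r-O(1)$. □

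In [2] the device and the constant may both depend on the phenomenon. Part (b) below shows that this freedom does not help for sequences which are typical in the sense of category.

**Theorem 3.3.** (a) *If $L$ is a list device and $dm_L$ is bounded, then there is a $\gamma>0$ such that $N_L(n)\ge2^{\gamma n}$ for all large $n$.*

(b) *Fix a non-negative function $\ell(n)=o(n)$. Only a meager set of sequences $x$ admit a partial list device $L$ and a positive integer $d$ such that, for every $n$, the list $L(x^n)$ is defined, $\#L(x^n)\le d\,2^{\ell(n)}$ and $dm_L(x^n)\le d$.*

**Proof.** (a) Apply Theorem 3.2 with $z$ empty and $\ell=\max(1,\log N_L(n))$. It shows that $n/\ell$ is bounded.

(b) For fixed $L$ and $d$, the sequences in question form a closed set. If this set contained a cylinder $[z]$, then $L$ would be defined on all extensions of $z$, with lists of size $2^{o(n)}$ and excess at most $d$. This contradicts Theorem 3.2. So the set is nowhere dense, and there are only countably many pairs $(L,d)$. □

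Listing all strings shorter than $|w|+c_0$ gives excess zero. Together with Theorem 3.3(a), this proves statement (b) of the introduction.

## 4. Upper bounds for monotonic descriptions

We now show that Theorem 3.2 is nearly exact. We choose a checkpoint $m$ at most $s$ digits before the end of the data, which costs about $\log(n/s)$ bits to specify. We then rearrange the programs of $U$ so that a shortest description begins with a hash value of the first $m$ digits and continues for only $s+O(\log n)$ further bits.

The difficulty is that $U$ may later enumerate a short program which has many earlier programs as extensions. The rearrangement must keep such groups together without knowing them in advance. We do this by moving whole subtrees of programs, and only at points where two different values of the first $m$ digits have met.

**Theorem 4.1.** *There are a constant $C$ and an algorithm which, given a string $w$ of length $n\ge4$ and an integer $s$ with $1\le s\le n$, lists at most $n^C4^s$ strings. One of these is a monotonic description of $w$ of length at most*
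$$Km(w)+\log(n/s)+C\log\log n.$$

**Proof.** We may round $s$ down to a power of 2. Let $m$ be the largest multiple of $s$ not exceeding $n$, so that $n-m<s$ and $n<2m$. By coding $\log s$ and $m/s$, we give the pair $y=(m,s)$ a recursive prefix-free code $\bar y$ of length $\log(n/s)+O(\log\log n)$. We construct a monotonic machine $V_y$ uniformly in $y$. Put
$$k^*=2m+c_0,\qquad g=\lceil\log(k^*+1)\rceil,\qquad t=s+a\lceil\log 2m\rceil,$$
where $a$ is a large constant to be fixed below. In particular $t\ge g+1$.

*Hash values.* For $t\le k\le k^*$, assign to each $u\in\{0,1\}^m$ a set $\Gamma_k(u)\subseteq\{0,1\}^{k+1}$ with at most $\Delta=2^{g+2}(2^{t+1}+m)$ elements, so that

(∗) every $Q\subseteq\{0,1\}^{k+1}$ with $\#Q\ge2^{k-g-1}$ is disjoint from $\Gamma_k(u)$ for fewer than $J=2^{k-t}$ strings $u$.

If each $\Gamma_k(u)$ consists of $\Delta$ independent random samples, then (∗) fails with probability at most
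$$2^{2^{k+1}}\,2^{mJ}\exp(-2^{-g-2}\Delta J)<1.$$
So such an assignment can be found by search.

*The construction.* For $t\le k\le k^*$ we maintain a *pool* $P_k$ of strings of length $k+1$. Initially it consists of the $2^{k-g}$ such strings which begin with a 1 followed by the $g$-bit expansion of $k$. The string 0 and the initial members of the pools are called *roots*. They are pairwise incomparable.

Enumerate the pairs $(p,w')\in U$ with $|p|\le k^*$ and $|w'|\ge m$. When such a pair appears, let $u$ be the first $m$ digits of $w'$, and go through the prefixes $q$ of $p$ in order of length. If $q$ has no *owner* yet, make $u$ its owner and define a string $\pi(q)$ of length $|q|+1$ by the following rules.

1. The *home* of the empty string is 0. The home of $q=q'e$, where $e$ is a bit, is $\pi(q')e$. Unless rule 2 provides otherwise, $\pi(q)$ is the home of $q$.
2. If $k=|q|\ge t$ and the owner of $q'$ is not $u$, then $u$ makes a *request at $q$*. If $\Gamma_k(u)$ meets $P_k$, remove one of their common elements from $P_k$, let it be $\pi(q)$, and put the home of $q$ into $P_k$ in its place. If not, the request *fails*.

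Finally put $(\pi(p),w')$ into $V_y$.

*The machine $V_y$ is monotonic.* By induction on the construction, all homes and initial pool members are distinct, each of them extends a root, and they are distributed bijectively among the values of $\pi$ and the current pool members. Indeed, a new home $\pi(q')e$ differs from earlier homes because $\pi$ is one-to-one, and from the roots because it properly extends a root. In particular, the pools keep their sizes.

Let $(p,w')$ be an enumerated pair, and let $u$ be the first $m$ digits of $w'$. Since $U$ is monotonic, $p$ and all its owned extensions have owner $u$. So no request is ever made at a proper extension of $p$.

We claim that $\pi(p)\sqsubseteq\pi(q)$ implies $p\sqsubseteq q$, and argue by induction on $|q|$. If $\pi(q)=\pi(p)$, then $q=p$. Otherwise $\pi(q)$ is not a root, so it is the home $\pi(q')e$ of some owned string $q'e$. By induction $p\sqsubseteq q'$. Hence no request was made at $q'e$, so $\pi(q'e)=\pi(q)$ and $q=q'e$. This proves the claim, and the monotonicity of $V_y$ follows from that of $U$.

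*Failures do no harm.* At most $2^k$ requests are made at strings of length $k$. Divide them into at most $2^{g+1}$ consecutive groups, each of at most $2^{k-g-1}$ requests. Throughout a group, at least $2^{k-g-1}$ strings stay in $P_k$. By (∗), fewer than $2^{k-t+g+1}$ distinct strings $u$ ever fail at length $k$.

Now let $u$ be the first $m$ digits of the given string $w$. If $u$ fails at length $k$, then $w$ is determined by $m,s,k,n,a$, the position of $u$ in the enumeration of these failures, and the last $n-m$ digits of $w$. Therefore
$$Km(w)\le k-t+s+O(\log 2m)+O(\log a),$$
with implied constants independent of $a$. Fix $a$ so large that the right side is always less than $k$. Then $u$ never fails at a length $k\le Km(w)$.

*The list.* Let $p$ be a shortest monotonic description of $w$. By minimality, $(p,w')\in U$ for some $w'\sqsupseteq w$, and $|p|\le k^*$. So $p$ has owner $u$, and $\pi(p)$ is a $V_y$-description of $w$ of length $Km(w)+1$.

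Write $p=qr$, where $q$ is the shortest prefix such that all strings from $q$ to $p$ have owner $u$. Then $\pi(p)=\pi(q)r$. Let $k=|q|$. If $k<t$, then $|\pi(q)|\le t$. If $k\ge t$, then $u$ made a request at $q$, and this succeeded because $k\le Km(w)$. In that case $\pi(q)\in\Gamma_k(u)$.

Moreover, $u$ can be computed from $q$ and $m$, as the owner of $q$. Hence
$$|p|=Km(w)\le k+s+C'\log2m$$
for a constant $C'$, which means that $|r|\le s+C'\log 2m$.

With $\rho$ as in Theorem 1.1(b), list all strings $\rho\bar y\,hr'$ such that
$$h\in\{0,1\}^{\le t}\cup\bigcup_{t\le k\le k^*}\Gamma_k(u),\qquad |r'|\le s+C'\log2m.$$
There are at most $4^sn^{O(1)}$ of them. They include $\rho\bar y\,\pi(p)$, which has the required length. □

Combining the two bounds gives statement (c) of the introduction.

**Theorem 4.2.** *There is a constant $C$ such that the following hold for every non-decreasing recursive function $\ell$ with $C\log n\le\ell(n)\le n$ for all large $n$.*

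(a) *Some list device $L$ satisfies, for all large $n$ and all $w$ of length $n$,*
$$\#L(w)\le2^{\ell(n)},\qquad dm_L(w)\le\log\frac n{\ell(n)}+O(\log\log n).$$

(b) *If $L$ is any list device with $N_L(n)\le2^{\ell(n)}$ for all large $n$, then*
$$\max_{|w|\le n}dm_L(w)\ge\log\frac n{\ell(n)}-O(\log\log n).$$

**Proof.** For (a), use Theorem 4.1 with $s=\lfloor\ell(n)/4\rfloor$. For (b), use Theorem 3.2 with $z$ empty. When $\log(n/\ell(n))$ is below the constant of that theorem, the claim holds because the excess is non-negative. □

Two questions remain open. (i) Can the exponent $\gamma$ of Theorem 3.3(a) be made arbitrarily small, at the price of a larger constant excess? Our upper bound loses $O(\log\log n)$ bits and does not decide this. (ii) Can polynomial lists with monotonic excess $\log n+O(\log\log n)$ be produced in polynomial time, as the lists of [9, 11] can for plain complexity?

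## References

[1] B. Bauwens, A. Makhlin, N. Vereshchagin and M. Zimand, Short lists with short programs in short time, *Computational Complexity* **27** (2018) 31–61; arXiv:1301.1547.

[2] R. Daley, On the inference of optimal descriptions, *Theoretical Computer Science* **4** (1977) 301–319.

[3] L. Levin, On the notion of a random sequence, *Soviet Math. Dokl.* **14** (1973) 1413–1416.

[4] D. Loveland, A variant of the Kolmogorov concept of complexity, *Information and Control* **15** (1969) 510–526.

[5] An. Muchnik, Conditional complexity and codes, *Theoretical Computer Science* **271** (2002) 97–109.

[6] D. Musatov, A. Romashchenko and A. Shen, Variations on Muchnik's conditional complexity theorem, *Theory of Computing Systems* **49** (2011) 227–245.

[7] C. Schnorr, Process complexity and effective random tests, *J. Comput. System Sci.* **7** (1973) 376–388.

[8] A. Shen, V. Uspensky and N. Vereshchagin, *Kolmogorov Complexity and Algorithmic Randomness* (American Mathematical Society, Providence, 2017).

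[9] J. Teutsch, Short lists for shortest descriptions in short time, *Computational Complexity* **23** (2014) 565–583.

[10] N. Vereshchagin, Short lists with short programs for functions, arXiv:1409.5906 (2014).

[11] M. Zimand, Short lists with short programs in short time – a short proof, arXiv:1302.1109 (2013).
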